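\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\Oc}{\Omega^{\rm c}}
\newcommand{\cB}{\mathcal B}
\newcommand{\Bc}{\mathcal B^{\rm c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bn}{\mathbf n}
\newcommand{\bt}{\mathbf t}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The isochoric inequality for the second Robin eigenvalue on a planar exterior domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Robin Laplacian in the exterior of a bounded smooth planar domain. We prove that, among all connected domains of given area, the disk maximises the second eigenvalue for every value of the boundary parameter. It is the only maximiser whenever its second eigenvalue is negative. This settles the isochoric conjecture of Krej\v{c}i\v{r}\'{i}k and Lotoreichik, which they had proved for convex domains, and answers their question on monotonicity under inclusion. The proof replaces parallel coordinates by coordinates obtained from a hyperbolic metric with a cusp at infinity.
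\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations}
An attractive Robin condition on the boundary of a compact obstacle creates finitely many bound states outside it. One would like to know which obstacle of a given size binds most weakly.

Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with $C^\infty$-smooth boundary, and put $\Oc:=\mathbb R^2\setminus\overline\Omega$. For $\alpha\in\mathbb R$ define
\begin{equation}\label{minmax}
\lambda_n^\alpha(\Oc):=\inf_{\substack{\mathcal L\subset H^1(\Oc)\\ \dim\mathcal L=n}}\ \sup_{u\in\mathcal L\setminus\{0\}}
\frac{\int_{\Oc}|\nabla u|^2+\alpha\int_{\partial\Omega}|u|^2}{\int_{\Oc}|u|^2}.
\end{equation}
This is the $n$-th negative eigenvalue of the Robin Laplacian in $\Oc$ if there is one, and zero otherwise.

\subsection{The first eigenvalue}
Krej\v{c}i\v{r}\'{i}k and Lotoreichik showed that the disk maximises $\lambda_1^\alpha(\Oc)$ at fixed area and at fixed perimeter, first among convex domains \cite{KL18} and then among simply connected ones \cite{KL20}. Their trial function depends only on the distance to $\partial\Omega$. It therefore remains continuous across the cut locus of a non-convex domain.

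\subsection{The second eigenvalue}
The same authors proposed an exterior counterpart of the Szeg\H{o}--Weinberger inequality \cite{S54,W56}.

\begin{conj}[{\cite[Conjecture 1.2]{KL24}}]\label{conj}
For simply connected $\Omega$ one has $\lambda_2^\alpha(\Oc)\le\lambda_2^\alpha(\Bc)$, where $\cB$ is the disk with {\rm(a)} the same area or {\rm(b)} the same perimeter as $\Omega$.
\end{conj}

For convex $\Omega$, comparison with a disk was obtained under a pointwise curvature bound in \cite{EL22} and at fixed elastic energy in \cite{KL24}. Item~(a) for convex $\Omega$ was recently proved in \cite{KL26}, where the removal of convexity is left open. All three proofs use parallel coordinates on the whole of $\Oc$, and these exist only if $\Omega$ is convex. Without convexity, the exterior Weinstock inequality of \cite{BGGLP} compares the values of $\alpha$ at which the second eigenvalue appears, but not the eigenvalues themselves.

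Our main result is item~(a) in full. Simple connectedness can even be weakened to connectedness, which cannot be dropped (Remark~\ref{rem:conn}).

\begin{thm}\label{main}
If $\cB$ is the disk of the same area as $\Omega$, then
\[
\lambda_2^\alpha(\Oc)\le\lambda_2^\alpha(\Bc)\qquad\text{for all }\alpha\in\mathbb R.
\]
\end{thm}

The case of equality is settled in Theorem~\ref{strong}. We make no claim about item~(b).

The proof has three ingredients. First, we construct substitutes for the polar coordinates from a locally univalent holomorphic function satisfying a boundary condition of Beurling type (see \cite{BKRW}). Solving such problems through Liouville's equation is a known technique, see \cite{KR08}. Our radial coordinate has the same level sets as the density of a hyperbolic metric. Level sets of this kind were used for a different purpose by Kulikov \cite{K22}, following Nicola and Tilli \cite{NT22}.

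Second, we transplant functions from the exterior of a disk, in the spirit of Szeg\H{o} \cite{S54}. As in \cite{KL26}, one radial profile serves for both angular modes. We also multiply by a power of the local stretching factor of the coordinates, with an exponent that varies over the trial family.

Third, we add a divergence to the energy density so that the sum is bounded pointwise by the integrand of an exact formula for the area of $\Omega$.

\subsection{Monotonicity}
It was shown in \cite[Theorem 1.4]{KL24} that $\lambda_2^\alpha(\Oc)\le\lambda_2^\alpha(\Bc)$ if $\Omega$ is strictly star-shaped, centrally symmetric and contains the concentric disk $\cB$. The authors asked whether these assumptions are needed. They are not.

\begin{cor}\label{mono}
If $\Omega$ contains a disk $\cB$ of radius $R$, then $\lambda_2^\alpha(\Oc)\le\lambda_2^\alpha(\Bc)$ for all $\alpha\in\mathbb R$. The inequality is strict if $\alpha<-1/R$ and $\Omega\ne\cB$.
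\end{cor}

\subsection{Structure of the paper}
Section~\ref{sec:pre} contains facts about the operator and the disk. The coordinates and the area formula are obtained in Section~\ref{sec:coord}. Section~\ref{sec:trial} introduces the trial functions and the divergence identity, whose coefficients are estimated in Section~\ref{sec:est}. The main results are proved in Section~\ref{sec:proof}.

\section{Preliminaries}\label{sec:pre}

\subsection{The Robin Laplacian on an exterior domain}
We use the following facts from \cite[Section 2]{KL24}. For $\alpha<0$ and simply connected $\Omega$, the number $\lambda_1^\alpha(\Oc)$ is a simple eigenvalue with a positive eigenfunction $u_1$. The quotient in \eqref{minmax} is at least $\lambda_2^\alpha(\Oc)$ for every non-zero $u\in H^1(\Oc)$ orthogonal to $u_1$ in $L^2(\Oc)$.

\subsection{The exterior of a disk}
With $K_\nu$ the modified Bessel functions, put
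\[
S(x):=-\frac{x}{K_1(x)}\frac{dK_1}{dx}(x)=1+\frac{xK_0(x)}{K_1(x)}>1 .
\]
Let $\cB$ be a disk of radius $R$. By \cite[Proposition 2.4]{KL24}, $\lambda_2^\alpha(\Bc)<0$ exactly when $\alpha<-1/R$. In that case
\begin{equation}\label{disk}
\lambda_2^\alpha(\Bc)=-k^2,\qquad\text{where } k>0\text{ and } S(kR)=-\alpha R,
\end{equation}
and this eigenvalue is strictly decreasing in $R$.

\begin{lem}\label{bessel}
Let a prime denote $x\,d/dx$, and put $s:=S-S'$. Then
\begin{gather}
S'=S^2-x^2-1,\qquad s'=(2s-1)S+s-2,\label{ric}\\
\frac{3}{2S+2}\le 2s-1=\frac{3x}{K_1(x)^2}\int_x^\infty\frac{K_1(\xi)^2}{\xi^2}\,d\xi<1.\label{sbound}
\end{gather}
In particular, $\frac12<s<1$, $\ 0<S'<S$, $\ x^2\le S^2-S$ and $x+\frac12\le S$.
\end{lem}

\begin{proof}
The first identity in \eqref{ric} is Bessel's equation. It gives $s=1+x^2+S-S^2$, and differentiating this gives the second. The function $\Theta:=K_1^2/x$ satisfies $\Theta'=-(2S+1)\Theta$, so $((2s-1)\Theta)'=-3\Theta$. Since $\Theta$ decays exponentially, the equality in \eqref{sbound} follows. The upper bound follows from $3\Theta<-\Theta'$. Thus $\frac12<s<1$, which implies the other final assertions. The lower bound follows from $-(\Theta/(2S+2))'\le\Theta$, which holds because $S'<S$.
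\end{proof}

\section{Coordinates from a hyperbolic metric}\label{sec:coord}

In Sections \ref{sec:coord}--\ref{sec:est} the domain $\Omega$ is simply connected and $|\Omega|=\pi R^2$. We identify $\mathbb R^2$ with $\mathbb C$.

\subsection{Construction}

\begin{prop}\label{exist}
For every $a>0$ there is a holomorphic function $Z=Y+iX\colon\Oc\to\mathbb C/2\pi i\mathbb Z$, smooth up to the boundary, with the following properties.
\begin{enumerate}
\item[(i)] $Y>0$ and $dZ/dz\neq0$ on $\overline{\Oc}$.
\item[(ii)] $Y/|dZ/dz|\ge a$ in $\overline{\Oc}$, with equality on $\partial\Omega$.
\item[(iii)] $Z=\log(z/r_0)+O(1/z)$ at infinity, where $r_0>0$ depends continuously on $a$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: the metric.}
Let $\Phi$ map the exterior of the unit disk conformally onto $\Oc$, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. It is smooth up to the boundary with non-vanishing derivative. Write $z=\Phi(e^W)$, where $W$ lies in the half-cylinder $\{\re W\ge0\}/2\pi i\mathbb Z$. Consider
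\begin{equation}\label{liou}
\Delta\log P=-P^{-2},\qquad P=a/|dz/dW|\quad\text{on }\re W=0.
\end{equation}
Let $c_1$ and $c_2$ be the minimum and maximum of the boundary datum. The functions $\re W+c_i$ solve the equation. Apply the method of sub- and supersolutions on finite cylinders and pass to the limit by Schauder estimates. This gives a solution $P=P_a$, smooth up to the boundary, with
\begin{equation}\label{barrier}
\re W+c_1\le P\le\re W+c_2.
\end{equation}
The function $U=-\log P$ solves $\Delta U=e^{2U}$. The maximum principle therefore applies to the logarithm of the ratio of two solutions, provided that this ratio tends to $1$ at infinity. In particular,
\begin{equation}\label{compare}
P_a\le P_{\tilde a}\le(\tilde a/a)P_a\qquad\text{for }a\le\tilde a.
\end{equation}

\emph{Step 2: the developing map.}
By Liouville's theorem (see \cite[Theorem 3.2]{KRS}), a conformal metric of curvature $-1$ on a simply connected domain is the pull-back of the hyperbolic metric under a locally univalent holomorphic map. This map is unique up to an automorphism of the target. Hence $P=\re Z/|dZ/dW|$ for a locally univalent holomorphic self-map $Z$ of the right half-plane, and $Z(W+2\pi i)=T(Z(W))$ for an automorphism $T$.

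The hyperbolic distance from $Z(W)$ to $T(Z(W))$ is at most $2\pi/(\re W+c_1)$, so $T$ is not of hyperbolic type. Suppose that $T$ has a fixed point in the half-plane. Move it to the centre of the disk model, so that $Z$ becomes a function $\zeta$ with $|\zeta|<1$ and $\zeta(W+2\pi i)=e^{-2\pi i\phi}\zeta(W)$ for some $\phi\in[0,1)$. Then $e^{\phi W}\zeta$ is a holomorphic function of $e^{-W}$ with a removable singularity at $0$. Hence $1/P=2|d\zeta/dW|/(1-|\zeta|^2)$ decays exponentially, contrary to \eqref{barrier}.

So $T$ is parabolic, and we may assume $T(Z)=Z\pm2\pi i$. Now $e^{-Z}$ is a bounded zero-free holomorphic function of $e^{-W}$ in the punctured disk, with winding number $\pm1$. It must have a simple zero at the origin. Consequently
\[
Z=W+H(e^{-W})
\]
with $H$ holomorphic in the unit disk, and we may take $H(0)$ real.

As a local isometry into a complete space, $Z$ extends continuously to $\re W=0$ with $Y=\re Z>0$. Smoothness up to the boundary follows inductively from $|Z_W|=Y/P$ and $Z_{WW}=Z_W^2/Y-2Z_W\,\partial_W\log P$. This proves (i).

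\emph{Step 3: the remaining properties.}
The function $\log(Y/|dZ/dz|)$ is superharmonic, equals $\log a$ on $\partial\Omega$ and tends to $+\infty$ at infinity. This proves (ii). The expansion in (iii) holds with $r_0=\Phi'(\infty)e^{-H(0)}$.

Finally, $P-\re W\to H(0)$ uniformly as $\re W\to\infty$. Comparison with the solutions $\re W+{\rm const}$ shows that $H(0)$ lies between the minimum and maximum of $P-\re W$ on every circle $\re W={\rm const}$. Fix a distant circle, on which $P_a$ has small oscillation. Then \eqref{compare} shows that $H(0)$ is continuous in $a$.
\end{proof}

Put $\omega:=-\log|dZ/dz|$, a harmonic function. Define smooth positive functions $y,r,\ell$ and a vector field $w$ on $\overline{\Oc}$ by
\begin{equation}\label{defy}
r=r_0e^y,\qquad ry=e^\omega Y,\qquad \ell:=\frac{e^\omega}{r}=\frac yY,\qquad w:=r\nabla\log\ell .
\end{equation}
By Proposition~\ref{exist}\,(ii), $y$ and $r$ take constant values $y_0$ and $\hat R$ on $\partial\Omega$. Moreover $\hat Ry_0=a$, and $y\ge y_0$ everywhere. The number $\hat R$ is continuous in $a$.

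For a disk, $(r,X)$ are the polar coordinates and $\ell\equiv1$. In general the map $(r,X)$ need not be injective, and we never use it as a change of variables.

\subsection{Divergence formulae}
Let $\perp$ denote the rotation by $\pi/2$. Put $\bn:=\nabla Y/|\nabla Y|$ and $\bt:=\bn^\perp$, and write $w=w_1\bn+w_2\bt$. From $|\nabla Y|=e^{-\omega}$, $y=\ell Y$ and $\omega=\log(r\ell)$ we get
\begin{equation}\label{frame}
r\nabla Y=\bn/\ell,\qquad r\nabla X=\bt/\ell,\qquad r\nabla y=\bn+yw,\qquad r\nabla\omega=\bn+(1+y)w.
\end{equation}
From now on a prime denotes $d/dy$ and a dot denotes $d/dX$. The fields $\nabla Y$, $\nabla\omega$ and $\nabla^\perp y$ are divergence free. So for $g=g(y)$, $2\pi$-periodic $\phi=\phi(X)$ and $m\in\mathbb R$, \eqref{frame} gives
\begin{align}
r^2\Div(g\phi\ell^m\nabla Y)&=\phi\ell^{m-1}\big[g'+(yg'+mg)w_1\big],\label{D1}\\
r^2\Div(g\phi\ell^m\nabla\omega)&=\phi\ell^m\big[g'+((1+2y)g'+mg)w_1+(1+y)(yg'+mg)|w|^2\big]\notag\\
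&\quad+\dot\phi\,\ell^{m-1}(1+y)g\,w_2,\label{D2}\\
r^2\Div(g\phi\ell^m\nabla^\perp y)&=m\phi\ell^mg\,w_2+\dot\phi\,\ell^{m-1}g\,(1+yw_1).\label{D3}
\end{align}

\subsection{Behaviour at infinity and the area formula}
After translating $\Omega$ we have $Z=\log(z/r_0)+d_2z^{-2}+O(z^{-3})$ for some $d_2\in\mathbb C$. Hence $\omega=\log|z|+2\re(d_2z^{-2})+O(|z|^{-3})$ and
\[
\chi:=\omega-Y-\log r_0=\re(d_2z^{-2})+O(|z|^{-3}).
\]
These expansions may be differentiated. By \eqref{defy}, $\chi=\log\ell+y(1-1/\ell)$, where both terms have the same sign. Therefore
\begin{equation}\label{inf}
\log\ell=\frac{\chi}{1+y}+O(r^{-4}),\qquad \nabla(\omega-Y)=O(r^{-3}),
\end{equation}
and $\ell$, $1/\ell$ and $w$ are bounded. Furthermore,
\[
\log r=\log|z|+\Big(2-\frac1{1+y}\Big)\re(d_2z^{-2})+O(r^{-3}).
\]
For large $\varrho$, the set $\Gamma_\varrho:=\{r=\varrho\}$ is thus a star-shaped curve of length $O(\varrho)$. It encloses the area $\pi\varrho^2+O(1/\varrho)$, because $\re(d_2e^{-2i\arg z})$ has zero angular mean. The fields $\nabla Y$ and $\nabla\omega$ both have outward flux $2\pi$ through $\Gamma_\varrho$.

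\begin{prop}\label{area}
Let $D:=y(1+y)\big(r^2-\frac{\hat R^2}{1+y_0}\big)$. Then
\begin{equation}\label{areaid}
\int_{\Oc}D\,\frac{|w|^2}{r^2}=\pi(\hat R^2-R^2).
\end{equation}
In particular $\hat R\ge R$, with equality only if $\Omega$ is a disk.
\end{prop}

\begin{proof}
With $d_0:=\hat R^2/(1+y_0)$, put
\[
V_0:=\big(r^2-d_0(1+y)\big)\ell\,\nabla Y+\big(d_0(y-y_0)-\tfrac12(r^2-\hat R^2)\big)\nabla\omega .
\]
This field vanishes on $\partial\Omega$, and \eqref{D1}, \eqref{D2} give $\Div V_0=1-D|w|^2/r^2$. By \eqref{inf} we have $\ell-1=o(r^{-2})$, so the flux of $V_0$ through $\Gamma_\varrho$ is $\pi(\varrho^2-\hat R^2)+o(1)$. The divergence theorem yields \eqref{areaid}.

Since $D>0$, equality $\hat R=R$ forces $\ell\equiv1$ and $\chi\equiv0$. As $\chi=-\log|d(r_0e^Z)/dz|$, we then have $r_0e^Z=z$ and $r=|z|$. So $\partial\Omega$ is a circle.
\end{proof}

\section{Trial functions and a divergence identity}\label{sec:trial}

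\subsection{Choice of the coordinates}
Suppose that $\Omega$ is not a disk. Fix $\alpha<-1/R$, and let $k$ be as in \eqref{disk}. By Lemma~\ref{bessel}, the function $\Sigma(r):=S(kr)/r$ exceeds $k$ and has derivative $-s(kr)/r^2<0$. The continuous function $a\mapsto a\Sigma(\hat R)$ therefore lies between $ak$ and $a\Sigma(R)$. We choose $a$ so that it equals $5/4$.

We then rescale $\Omega$, $\alpha$, $k$ and $a$ so that $\hat R=1$. Now $R<1$. We regard
\[
x:=kr,\quad S:=S(x),\quad s:=s(x),\quad f:=\frac{K_1(x)}{K_1(k)},\quad F:=f^2,\quad t:=y-y_0=\log r
\]
as functions of $y\ge y_0$. The prime agrees with that of Lemma~\ref{bessel}, and
\begin{equation}\label{Fid}
F'=-2SF,\qquad(SF)'=-(S^2+x^2+1)F,\qquad\big((S^2-x^2)F\big)'=-2(S+x^2)F.
\end{equation}
Let $S_0$ be the value of $S$ at $y_0$. Our choice of $a$ means that $y_0S_0=\frac54$, so $y_0<\frac54$. Introduce the constants
\[
\kappa:=\frac{y_0}{1+y_0},\qquad\tau:=\frac3{2S_0+2}=\frac{6y_0}{5+4y_0},\qquad\mu:=\frac{1+\tau}2,\qquad\delta:=-\alpha-S_0 .
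\]
By \eqref{sbound} and the monotonicity of $S$, we have $s(kr)\ge\mu$ for $r\le1$. Hence
\begin{equation}\label{delta}
\delta=\Sigma(R)-\Sigma(1)\ge\mu\Big(\frac1R-1\Big)>0.
\end{equation}

\subsection{The trial family}
For $p=(p_0,p_1)\in\mathbb C^2$ with $|p_0|^2+|p_1|^2=1$, set
\[
\theta:=|p_1|^2-|p_0|^2,\qquad j:=\tfrac12\max\{\theta,0\}\in[0,\tfrac12],\qquad N:=2+j,\qquad\eps:=N/2\in[1,\tfrac54],
\]
and define
\begin{equation}\label{trial}
u_p:=\ell^{\eps}f\,(p_0+p_1e^{iX})\in H^1(\Oc).
\end{equation}
The function $h:=|p_0+p_1e^{iX}|^2$ has mean $1$ in $X$, and
\begin{equation}\label{h}
\ddot h=1-h,\qquad h\ge1-\sqrt{1-\theta^2}\ge2j^2.
\end{equation}
Put $q:=yS-\eps$. Since $yS\ge\frac54$, we have $q\ge0$. By \eqref{frame},
\begin{equation}\label{energy}
\begin{aligned}
r^2\big(|\nabla u_p|^2+k^2|u_p|^2\big)={}&h\ell^NF\big[S^2+x^2+2Sqw_1+q^2|w|^2\big]\\
&-\dot h\,\ell^{N-1}qFw_2+\ell^{N-2}|p_1|^2F .
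\end{aligned}
\end{equation}

\subsection{The vector field}
We shall cancel all terms of \eqref{energy} of order zero and one in $(\ell-1,w)$ by a divergence. Let $I:=\int_{y_0}^yF$. Let $(b,c,C)$ be the solution, vanishing at $y_0$, of the linear system
\begin{align}
(1+y)b'&=b+yc+(N-1)C+\big(S+y(S^2-x^2)\big)F+(N+1)(I+\delta),\label{odeb}\\
yc'+Nc&=G:=(1+y)b+qF,\qquad\qquad C'=c.\label{odec}
\end{align}
Set
\[
A:=b-C+SF+I+\delta,\qquad\gamma:=-|p_1|^2I-C-\frac{yc}{N-1},
\]
and define $\beta$ by
\begin{equation}\label{odebeta}
(1+y)\beta'=\beta+|p_1|^2yF-(N-1)\gamma,\qquad\beta(y_0)=0.
\end{equation}
Our vector field is
\begin{equation}\label{V}
\begin{aligned}
V:={}&\Big[h\Big(A\ell^{N+1}+2C\ell^N+\frac{yc}{N-1}\ell^{N-1}\Big)+(\gamma-\beta)\ell^{N-1}\Big]\nabla Y\\
&+\big[\beta\ell^{N-2}-hb\,\ell^N\big]\nabla\omega+\frac{G}{N-1}\,\dot h\,\ell^{N-1}\nabla^\perp y .
\end{aligned}
\end{equation}

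\begin{prop}\label{identity}
Put
\[
L:=(1+y)(y\beta'+j\beta),\qquad M:=(N+1)yA+Nb-N^2C-(\eps^2+x^2y^2)F .
\]
Then
\begin{equation}\label{id}
r^2\big(|\nabla u_p|^2+k^2|u_p|^2+\Div V\big)=\ell^j(L-h\ell^2M)|w|^2-h\ell^j\mathcal Q,
\end{equation}
where
\[
\mathcal Q:=c(\ell-1)^2+2(yc+NC)(\ell-1)\ell w_1+(y^2c+2NyC+N^2C)\ell^2|w|^2 .
\]
\end{prop}

\begin{proof}
Apply \eqref{D1}--\eqref{D3} to \eqref{V}, replace $\ddot h$ by $1-h$, and add \eqref{energy}. The terms fall into five groups.

(1) The coefficient of $\dot h\,\ell^{N-1}w_2$ is $-qF-(1+y)b+G=0$.

(2) By \eqref{odec}, the coefficient of $h\ell^{N-2}$ is
\[
\frac{(yc)'-G}{N-1}(1+yw_1)+ycw_1=-c .
\]

(3) The coefficient of $h\ell^{N-1}$ is $2c+2(yc+NC)w_1$.

(4) The coefficient of $h\ell^N$ has the constant part $(S^2+x^2)F+A'-b'$, which equals $-c$ by \eqref{Fid}. Using this to eliminate $A'$, and \eqref{odeb} to eliminate $b'$, we find that the factors of $w_1$ and $|w|^2$ are
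\begin{align*}
2SqF+yA'+(N+1)A-(1+2y)b'-Nb&=-2(yc+NC),\\
q^2F-(1+y)(yb'+Nb)&=-(y^2c+2NyC+N^2C)-M.
\end{align*}

(5) The remaining terms are $\ell^{N-2}$ times
\[
\Big[|p_1|^2F+\frac G{N-1}+\gamma'\Big]+\Big[\frac{yG}{N-1}+y\gamma'+(N-1)\gamma+(1+y)\beta'-\beta\Big]w_1+L|w|^2 .
\]
The first bracket vanishes by \eqref{odec}. The second then vanishes by \eqref{odebeta}.

Summing the five groups gives \eqref{id}.
\end{proof}

\section{Estimates of the coefficients}\label{sec:est}

This section concerns only functions of the variable $y\ge y_0$. We write $J:=\int_{y_0}^yb$ and $\rho:=r-1$, so that $0\le t\le\rho$.

\begin{lem}\label{lem1}
The function $b$ is non-decreasing, and
\begin{gather}
0\le C\le c\le b,\qquad y(b-c)\ge(N-1)C+I,\qquad Nb-C\ge(N-1)J+\eps(1-F),\label{order}\\
b\le\frac{11}{18}\,r+\frac{(N+1)\delta}{1+y_0}\sinh t.\label{bupper}
\end{gather}
In particular, $\mathcal Q\ge0$.
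\end{lem}

\begin{proof}
\emph{Step 1: the function $\eta:=b'-b-SF$ is non-negative.}
Differentiating \eqref{odeb} and using \eqref{Fid} and \eqref{odec}, we obtain
\begin{equation}\label{b2}
b''-b=-\Big(2x^2+\frac q{1+y}\Big)F,\qquad\text{hence}\qquad\eta'+\eta=\Big(2-s-\frac q{1+y}\Big)F.
\end{equation}
Let $\eta_1:=\eta-\frac{y(1-s)}{1+y}F$. Since $S^2-x^2=S+1-s$, equation \eqref{odeb} gives $\eta_1(y_0)=\frac{(N+1)\delta}{1+y_0}\ge0$. By \eqref{ric},
\[
\eta_1'+\eta_1=\frac F{1+y}\Big[2+\eps-s-(1-s)\Big(y+\frac1{1+y}\Big)\Big]\ge\frac{(4-y)F}{2(1+y)} .
\]
The function $r^2F/(2+2y)$ is decreasing, because $S>1$. If $m>0$ is its value at $y=4$, it follows that $(r\eta_1)'\ge m(4-y)/r$. Therefore
\[
r\eta_1\ge m\Big(3-y_0+\frac{y-3}{r}\Big)\ge0,
\]
and so $\eta\ge0$. This step is also valid for $\delta=0$.

\emph{Step 2: proof of \eqref{order}.}
By Step 1 we have $b'\ge b\ge0$. Hence $G\ge0$, and \eqref{odec} gives $c\ge0$ and $C\ge0$. The function $g:=y(b-c)-(N-1)C$ vanishes at $y_0$, and
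\[
g'=y(b'-b)-qF=y\eta+\eps F\ge F .
\]
Thus $g\ge I$, and in particular $b\ge c$. Next,
\[
y(c-C)'+(N-1)(c-C)=b-c+g+qF\ge0,
\]
so $c\ge C$. The last inequality in \eqref{order} follows by integrating $(Nb-C)'\ge(N-1)b+NSF$.

Since $0\le C\le c$, we have $(yc+NC)^2\le c(y^2c+2NyC+N^2C)$. Hence $\mathcal Q\ge0$.

\emph{Step 3: proof of \eqref{bupper}.}
The parameter $\delta$ enters the initial value problem for \eqref{b2} only through $b'(y_0)$. Its contribution to $b$ is exactly the last term of \eqref{bupper}, so we may take $\delta=0$.

Let $\tau_1$ be the value of $2s-1$ at $y_0$. By \eqref{sbound}, $\kappa\le\tau\le\tau_1<1$ and $\int_{y_0}^\infty F/r=\tau_1/3$. Integration by parts gives $\int_{y_0}^\infty SF/r=\frac12-\frac{\tau_1}6$.

Moreover, $\eta(y_0)=\frac12\kappa(1-\tau_1)$, and $(\eta/r)'+2\eta/r\le\frac32F/r$ by \eqref{b2}. Hence $\int_{y_0}^\infty\eta/r\le\frac14\tau_1(1-\tau_1)+\frac14\tau_1$. Altogether,
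\[
\frac br=\int_{y_0}^y\frac{SF+\eta}r\le\frac12+\frac{\tau_1}3-\frac{\tau_1^2}4\le\frac{11}{18}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem2}
One has $M\ge M_1+M_2$ and $L\le L_1+L_2$, where
\begin{align*}
M_1&:=0.69\,(1+y_0),& M_2&:=(1+j)J,\\
L_1&:=\tfrac12(1+2j)\kappa(1+y)(y+\tfrac t2),& L_2&:=(1+\tfrac j2)\,y(1+y)J .
\end{align*}
\end{lem}

\begin{proof}
\emph{Step 1: the bound on $M$.}
By \eqref{order}, $y(b-C)\ge(N-1)C+I$. Inserting this and the last inequality of \eqref{order} into the definition of $M$, we get
\begin{equation}\label{M0}
M\ge(1+j)J+1+3(1+y_0)I-\Pi F,\qquad\Pi:=\eps(\eps+1)+x^2y^2-(2\eps+1)yS .
\end{equation}
We claim that $\Pi\le(xy-ky_0)^2-y_0$. There are three cases.
\begin{itemize}
\item If $yS\le\eps+1$, then $x^2\le S^2-S$ gives $\Pi\le q(q-1)-y^2S\le-y_0$.
\item If $yS>\eps+1$ and $xy\le\eps$, then $\Pi\le-(2\eps+1)\le-y_0$.
\item If $xy>\eps$, then $S\ge x+\frac12$ gives $\Pi\le(xy-\eps)(xy-\eps-1)-y_0$. When this product is positive, it is at most $(xy-\eps-\frac12)^2\le(xy-ky_0)^2$, because $ky_0\le\frac54$.
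\end{itemize}

Let $v:=x-k$. From $S\ge x+\frac12$ we get $F\le e^{-2v}/r$. From $\log r\le(r-1)/\sqrt r$ we get
\[
0\le xy-ky_0=y_0v+kr\log r\le(1+y_0)v\sqrt r .
\]
Since $ve^{-v}\le e^{-1}$, it follows that $\Pi F\le e^{-2}(1+y_0)^2-y_0F$.

Next, $S'<S$ implies $-(F/(2S+1))'\le F$. Hence $I\ge(1-F)/(2S_0+1)$, and so $3(1+y_0)I\ge y_0(1-F)$. Now \eqref{M0} yields
\[
M-M_2\ge1+y_0-e^{-2}(1+y_0)^2\ge\big(1-\tfrac94e^{-2}\big)(1+y_0)\ge M_1 .
\]

\emph{Step 2: the bound on $L$.}
Differentiating \eqref{odebeta} gives $\beta''=b-\theta qF/(1+y)$, and $\beta'(y_0)=\frac12(1+\theta)\kappa$. Moreover,
\[
0\le\frac{qF}{1+y}\le-\frac12\Big(\frac{yF}{1+y}\Big)',\qquad\text{so}\qquad0\le\int_{y_0}^y\frac{qF}{1+y}\le\frac\kappa2 .
\]
For either sign of $\theta$ we conclude that
\begin{equation}\label{beta}
0\le\beta'\le\tfrac12(1+2j)\kappa+J .
\end{equation}
As $J$ is convex, $\beta\le\frac12(1+2j)\kappa t+\frac12tJ$. The bound on $L$ follows because $j\le\frac12$ and $t\le y$.
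\end{proof}

\begin{prop}\label{key}
Everywhere in $\Oc$ one has $\ell^j(L-h\ell^2M)\le(\mu+\delta)D$.
\end{prop}

\begin{proof}
Put $\xi:=j\ell$. By \eqref{h} and Lemma~\ref{lem2}, the left-hand side is at most $T_1+T_2$, where $T_i:=\ell^j(L_i-2M_i\xi^2)$.

Suppose that $\ell^j\le m_0+m_1\xi$ with $m_0,m_1\ge0$. Maximising $\xi(L_i-2M_i\xi^2)$ over $\xi\ge0$ shows that
\begin{equation}\label{cubic}
T_i\le L_i\Big(m_0+m_1\sqrt{\frac{2L_i}{27M_i}}\Big).
\end{equation}
(At $y=y_0$, where $M_2=0$, we simply have $T_2=0$.)

\emph{Step 1: the term $T_1$.}
The weighted arithmetic--geometric mean inequality gives
\[
1+e\xi\ge(1-j)^{-(1-j)}(e\ell)^j\ge e^{2j-j^2}\ell^j\ge(1+2j)\ell^j .
\]
The last step holds because $2j-j^2-\log(1+2j)$ is non-decreasing on $[0,\frac12]$. We use \eqref{cubic} with $m_0=1/(1+2j)$ and $m_1=e/(1+2j)$. Note that $2e^2/(27\cdot0.69)<0.81$ and $(1+y)/(1+y_0)\le y/y_0$. This gives
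\[
\frac{T_1}{y(1+y)}\le\frac\kappa2\Big[1+\frac t{2y}+\frac{0.9}{\sqrt{1+y_0}}\,\frac{(y+t/2)^{3/2}}{y^{1/2}}\Big].
\]
Since $t\le y$, the last fraction is at most $y+t=y_0+2t$. Also $0.9/\sqrt{1+y_0}\le\tau/y_0$. Indeed, $0.9(5+4y_0)\le6\sqrt{1+y_0}$ holds at $y_0=0$ and $y_0=\frac54$, and hence in between by concavity. Therefore
\begin{equation}\label{T1}
\frac{T_1}{y(1+y)}\le\mu\kappa+\frac{\frac14+\tau}{1+y_0}\,t\le\mu\kappa+\Big(\frac14+\tau-\frac{y_0}4\Big)\rho,
\end{equation}
where we used $\tau\ge y_0/4$ in the last step.

\emph{Step 2: the term $T_2$.}
Here we use \eqref{cubic} with $m_0=1-j$ and $m_1=1$. For $j\in[0,\frac12]$ we have $(1-j)(1+\frac j2)\le1$ and $(1+\frac j2)^3\le\frac32(1+j)$. Hence
\[
\frac{T_2}{y(1+y)}\le J\Big(1+\frac13\sqrt{y(1+y)}\Big)\le J\Big(\frac76+\frac{y_0}3+\frac\rho3\Big).
\]
Integrating \eqref{bupper} and using $\cosh t-1=\rho^2/(2r)$ gives $J\le\frac{11}{18}\rho+\frac{7\delta\rho^2}{4(1+y_0)(1+\rho)}$. Since $\frac74\rho(\frac76+\frac\rho3)\le(1+\rho)(2+\rho)$, we obtain
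\begin{equation}\label{T2}
\frac{T_2}{y(1+y)}\le\Big(\frac34+\frac{y_0}4+\frac\rho4\Big)\rho+\delta(2\rho+\rho^2).
\end{equation}

The sum of the right-hand sides of \eqref{T1} and \eqref{T2} is at most $(\mu+\delta)(\kappa+2\rho+\rho^2)$. This proves the claim, because $D=y(1+y)(\kappa+2\rho+\rho^2)$.
\end{proof}

\section{Optimisation of the second Robin eigenvalue at fixed area}\label{sec:proof}

If $\alpha\ge-1/R$, then $\lambda_2^\alpha(\Oc)\le0=\lambda_2^\alpha(\Bc)$. Theorem~\ref{main} therefore follows from the next statement.

\begin{thm}\label{strong}
Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with $C^\infty$-smooth boundary, and let $\cB$ be a disk of radius $R$ with $|\cB|=|\Omega|$. If $\Omega$ is not a disk, then
\[
\lambda_2^\alpha(\Oc)<\lambda_2^\alpha(\Bc)\qquad\text{for all }\alpha<-\frac1R .
\]
\end{thm}

\begin{proof}
In the first three steps $\Omega$ is simply connected, and we use the normalisation of Section~\ref{sec:trial}.

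\emph{Step 1: the fluxes of $V$.}
Let $\nu$ be the outer unit normal of $\Omega$. On $\partial\Omega$ the functions $b,c,C,\beta,\gamma$ vanish, $A=S_0+\delta=|\alpha|$, and $\nabla^\perp y\cdot\nu=0$. Hence
\begin{equation}\label{bdry}
V\cdot\nu=|\alpha|\,|u_p|^2\,\bn\cdot\nu\le|\alpha|\,|u_p|^2\qquad\text{on }\partial\Omega .
\end{equation}

The field $\nabla^\perp y$ is also tangent to $\Gamma_\varrho$. By Lemma~\ref{lem1} and \eqref{beta}, all coefficients in \eqref{V} are $O(r\log r)$. By \eqref{inf}, replacing $\ell$ by $1$ and $\nabla\omega$ by $\nabla Y$ changes the flux through $\Gamma_\varrho$ by $o(1)$. The flux of $h\nabla Y$ is $\oint h\,dX=2\pi$. So the flux of $V$ through $\Gamma_\varrho$ equals
\begin{equation}\label{flux}
2\pi\Big(A+2C+\frac{yc}{N-1}+\gamma-b\Big)+o(1)=2\pi\big(SF+|p_0|^2I+\delta\big)+o(1)\ge2\pi\delta+o(1).
\end{equation}

\emph{Step 2: the energy of $u_p$.}
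Proposition~\ref{identity}, Lemma~\ref{lem1} and Proposition~\ref{key} give the pointwise bound
\[
|\nabla u_p|^2+k^2|u_p|^2+\Div V\le(\mu+\delta)D\,\frac{|w|^2}{r^2}.
\]
Integrate it over the region between $\partial\Omega$ and $\Gamma_\varrho$, and let $\varrho\to\infty$. By \eqref{bdry}, \eqref{flux} and \eqref{areaid},
\[
\int_{\Oc}\big(|\nabla u_p|^2+k^2|u_p|^2\big)+\alpha\int_{\partial\Omega}|u_p|^2\le\pi(\mu+\delta)(1-R^2)-2\pi\delta .
\]
By \eqref{delta}, $(\mu+\delta)(1-R)\le\delta$. The right-hand side is therefore at most $-\pi\delta(1-R)<0$. Thus every $u_p$ has Rayleigh quotient strictly below $-k^2$.

\emph{Step 3: orthogonality.}
Let $u_1$ be the ground state in $\Oc$. We have
\[
\int_{\Oc}u_pu_1=p_0\,m_0(\theta)+p_1\,m_1(\theta),\qquad m_n(\theta):=\int_{\Oc}\ell^{\eps}fe^{inX}u_1 .
\]
Here $m_0$ and $m_1$ depend on $\theta\in[-1,1]$ only through $\eps$, and they are continuous. The function $\sqrt{1-\theta}\,|m_0|-\sqrt{1+\theta}\,|m_1|$ is non-negative at $\theta=-1$ and non-positive at $\theta=1$. At one of its zeros we have $|p_0m_0|=|p_1m_1|$. A suitable choice of the phases of $p_0$ and $p_1$ then makes $u_p$ orthogonal to $u_1$. Step 2 gives $\lambda_2^\alpha(\Oc)<-k^2=\lambda_2^\alpha(\Bc)$.

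\emph{Step 4: domains with holes.}
If $\Omega$ is not simply connected, fill its holes to obtain a smooth simply connected domain $\widetilde\Omega$ of strictly larger area. Let $\widetilde\cB$ be a disk of that area. Since $\widetilde\Omega^{\rm c}$ is a component of $\Oc$,
\[
\lambda_2^\alpha(\Oc)\le\lambda_2^\alpha(\widetilde\Omega^{\rm c})\le\lambda_2^\alpha(\widetilde\cB^{\rm c})<\lambda_2^\alpha(\Bc).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{mono}]
If $\cB\subsetneq\Omega$, then the disk of the same area as $\Omega$ has radius larger than $R$. The claim follows from Theorem~\ref{main} and the strict monotonicity of \eqref{disk} in the radius.
\end{proof}

\begin{remark}
Let $E$ be the elastic energy of $\partial\Omega$, that is, half the integral of its squared curvature. For simply connected $\Omega$ one has $E^2|\Omega|\ge\pi^3$ by \cite{BH17}. The disk with the same elastic energy is thus no larger than the disk with the same area. So Theorem~\ref{main} also implies the isoelastic inequality of \cite[Theorem 1.3]{KL24}, without the convexity assumption.
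\end{remark}

\begin{remark}\label{rem:conn}
Connectedness is necessary, as it is for the first eigenvalue \cite{KL18}. By \cite{PP15}, $\lambda_2^\alpha(\Oc)=-\alpha^2+\varkappa|\alpha|+o(\alpha)$ as $\alpha\to-\infty$, where $\varkappa$ is the minimum of the curvature of $\partial\Omega$. For the union of two equal disks with disjoint closures and total area $\pi R^2$, we have $\varkappa=\sqrt2/R>1/R$. The inequality of Theorem~\ref{main} is then reversed for large negative $\alpha$.
\end{remark}

\begin{thebibliography}{BGGLP}

\bibitem[BKRW]{BKRW} F.~Bauer, D.~Kraus, O.~Roth and E.~Wegert, \emph{Beurling's free boundary value problem in conformal geometry}, arXiv:0906.3139.

\bibitem[BH17]{BH17} D.~Bucur and A.~Henrot, \emph{A new isoperimetric inequality for elasticae}, J. Eur. Math. Soc. 19 (2017), 3355--3376.

\bibitem[BGGLP]{BGGLP} L.~Bundrock, A.~Girouard, D.~S.~Grebenkov, M.~Levitin and I.~Polterovich, \emph{The exterior Steklov problem for Euclidean domains}, arXiv:2511.09490.

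\bibitem[EL22]{EL22} P.~Exner and V.~Lotoreichik, \emph{Spectral optimization for Robin Laplacian on domains admitting parallel coordinates}, Math. Nachr. 295 (2022), 1163--1173.

\bibitem[KR08]{KR08} D.~Kraus and O.~Roth, \emph{Critical points of inner functions, nonlinear partial differential equations, and an extension of Liouville's theorem}, arXiv:0708.4001.

\bibitem[KRS]{KRS} D.~Kraus, O.~Roth and T.~Sugawa, \emph{Metrics with conical singularities on the sphere and sharp extensions of the theorems of Landau and Schottky}, arXiv:0911.0758.

\bibitem[KL18]{KL18} D.~Krej\v{c}i\v{r}\'{i}k and V.~Lotoreichik, \emph{Optimisation of the lowest Robin eigenvalue in the exterior of a compact set}, J. Convex Anal. 25 (2018), 319--337.

\bibitem[KL20]{KL20} D.~Krej\v{c}i\v{r}\'{i}k and V.~Lotoreichik, \emph{Optimisation of the lowest Robin eigenvalue in the exterior of a compact set, II: non-convex domains and higher dimensions}, Potential Anal. 52 (2020), 601--614.

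\bibitem[KL24]{KL24} D.~Krej\v{c}i\v{r}\'{i}k and V.~Lotoreichik, \emph{Optimisation and monotonicity of the second Robin eigenvalue on a planar exterior domain}, Calc. Var. Partial Differential Equations 63 (2024), article 223.

\bibitem[KL26]{KL26} D.~Krej\v{c}i\v{r}\'{i}k and V.~Lotoreichik, \emph{Optimization of the second Robin eigenvalue on a planar exterior domain under fixed area constraint}, arXiv:2610.34320.

\bibitem[K22]{K22} A.~Kulikov, \emph{Functionals with extrema at reproducing kernels}, arXiv:2203.12349.

\bibitem[NT22]{NT22} F.~Nicola and P.~Tilli, \emph{The Faber--Krahn inequality for the short-time Fourier transform}, arXiv:2106.03423.

\bibitem[PP15]{PP15} K.~Pankrashkin and N.~Popoff, \emph{Mean curvature bounds and eigenvalues of Robin Laplacians}, Calc. Var. Partial Differential Equations 54 (2015), 1947--1961.

\bibitem[S54]{S54} G.~Szeg\H{o}, \emph{Inequalities for certain eigenvalues of a membrane of given area}, J. Rational Mech. Anal. 3 (1954), 343--356.

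\bibitem[W56]{W56} H.~F.~Weinberger, \emph{An isoperimetric inequality for the $N$-dimensional free membrane problem}, J. Rational Mech. Anal. 5 (1956), 633--636.

\end{thebibliography}

\end{document}
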